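# The Cost of Knowing Only the Graphon in Q-noise Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon control replaces a large network by its limit. We ask how much better any controller can do if it knows the graphon and observes the state exactly and continuously, but is not given the sampled graph. The setting is finite horizon linear quadratic control with scalar nodal states, local inputs and Q-noise. On an $N$-node Erdős–Rényi graph with stationary noise whose eigenvalues decay as $k^{-\alpha}$, the graphon controller has excess cost $(\kappa+o(1))/N$. For $1<\alpha<2$, no adaptive controller improves even the constant $\kappa$. For $\alpha=2$, the constant can be improved but the rate cannot. For $\alpha>2$, an explicit controller achieves $O(N^{-2+2/\alpha})$. We prove a matching lower bound for $2<\alpha<3$, and for every $\alpha>2$ when the edges carry random weights of finite Fisher information. These results follow from bounds for more general graphons and covariances.

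## 1 Introduction

The edges of a large network are rarely known individually, even when its overall structure is well understood. Graphons [1] describe that structure, and Gao and Caines [2] used them to design controls for large networks of linear systems.

Dunyak and Caines [3] treated such networks with spatially correlated Gaussian disturbances, called Q-noise. They proved, without a rate, that the optimally controlled finite systems converge to the graphon system, and they tested the limit design on a sampled graph. Xu, Gou and Huang [4] proved an $o(1)$ optimality gap for related strategies. The loss of a certainty equivalent design is quadratic in the model error [5], so a gap of order $1/N$ is expected on dense random graphs. These results leave open whether a controller with the same information can do better.

Lower bounds in adaptive linear quadratic control mostly concern a growing horizon [6, 7]. The closest work we know is by Perdomo et al. [8]. They give upper bounds on long-horizon regret in terms of the noise eigenvalues, and a worst-case lower bound that grows with the input dimension. Jia [9] finds an exact threshold below which learning is useless, for a scalar state with an unknown input gain. Recovery of sparse networks from long trajectories is studied in [10]. In this article the horizon is fixed, the state and input dimensions grow, and the unknown is the sampling error of a dense graph. To our knowledge, the optimal loss in this regime has not been determined before.

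Several of the tools are borrowed. The first lower bound controls a posterior mean by mutual information, as in [11]; see [12] for information bounds in adaptive control. The second follows the van Trees method [13], which was applied to regret in [7]. That method requires a smooth prior. We extend it to unweighted graphs by an approximate integration by parts on blocks of edges, related in spirit to Lindeberg moment matching [14]. The improved controller combines instrumental variables [15] with Fourier estimation of a covariance [16].

Section 2 gives the notation and basic estimates. Section 3 states the general bounds, Section 4 treats low rank noise, and Section 5 gives examples. Section 6 lists what remains open. The longer proofs are in the appendices.

### 1.1 Motivation: Sampled Networks and Graphons

Fix a graphon $\mathbf A:[0,1]^2\to[0,1]$, a continuous covariance kernel $\mathbf Q\ne0$, and $\mathbf x_0\in L_2[0,1]$. Let $\Pi$ be the orthogonal projection onto step functions on $N$ equal cells, and put
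$$A=\Pi\mathbf A\Pi,\qquad Q=\Pi\mathbf Q\Pi,\qquad x_0=\Pi\mathbf x_0.$$
Let $p_{ij}$ be the average of $\mathbf A$ on cell $(i,j)$. The network is a symmetric matrix $\theta$ whose entries $\theta_{ij}\in[0,1]$, $i\le j$, are independent with means $p_{ij}$. Loops are allowed. The network is *unweighted* if all $\theta_{ij}\in\{0,1\}$.

With $(Gx)_i=N^{-1}\sum_j\theta_{ij}x_j$ and $|x|^2=N^{-1}\sum_i x_i^2$, the system and cost are
$$dx_t=\big((G+a)x_t+bu_t\big)dt+dw_t,\qquad J=\mathbb E\int_0^T\big(|x_t|^2+|u_t|^2\big)dt.\tag{1}$$
Here $a\in\mathbb R$, $b\neq0$ and $T>0$ are fixed, and $w$ is a $Q$-Wiener process independent of $\theta$. The input is local, as in the numerical examples of [3].

### 1.2 Control Without the Graph

A *controller* is a progressively measurable rule $u_t=\pi_t(x_s:s\le t)$. It may depend on all the data above, including the law of $\theta$, but not on $\theta$ itself. For every symmetric $\theta$ with entries in $[0,1]$, we require the closed loop to have a strong solution, pathwise unique up to any stopping time. Nonlinear feedback, memory and probing are all allowed. Independent randomization gives no advantage, since one can condition on the seed.

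The *regret* $\mathcal R(\pi)$ is the cost of $\pi$ minus the optimal cost when $\theta$ is known, both averaged over $\theta$. We study
$$R_N=\inf_\pi\mathcal R(\pi).$$
The *graphon controller* is the optimal feedback computed with $A$ in place of $G$.

### 1.3 The Special Case of Erdős–Rényi Graphs

**Theorem 1.1.** *Let the network be unweighted, with $\mathbf A\equiv p\in(0,1)$, $\mathbf x_0\equiv1$ and*
$$\mathbf Q(s,s')=\sum_{l\in\mathbb Z}(1+|l|)^{-\alpha}\cos 2\pi l(s-s'),\qquad\alpha>1.$$
*The graphon controller has regret $(\kappa+o(1))/N$, where $\kappa>0$ is given by (4). Moreover:*

1. *If $1<\alpha<2$, then $NR_N\to\kappa$.*
2. *If $\alpha=2$, then $0<\liminf NR_N\le\limsup NR_N<\kappa$.*
3. *If $2<\alpha<3$, then $R_N\asymp N^{-2+2/\alpha}$. The upper bound holds for every $\alpha>2$.*

*If the edges instead carry weights of mean $p$ satisfying condition (W) of Section 3.2, then $R_N\asymp N^{-2+2/\alpha}$ for every $\alpha>2$.*

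*Proof:* See Section 5.1.

When the graph is known, the optimal feedback does not depend on $\mathbf Q$ [3]. When only the graphon is known, $\mathbf Q$ decides whether the graphon controller can be improved, and by how much.

## 2 Preliminaries

### 2.1 Notation

- Step functions are identified with $\mathbb R^N$, with $\langle x,y\rangle=N^{-1}\sum x_iy_i$ and $|x|_\infty=\max|x_i|$. We write $(x\otimes y)v=\langle y,v\rangle x$.
- The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. The $L^p$ norm of a random element is $\|\cdot\|_p$.
- A matrix $\xi$ defines the operator $([\xi]x)_i=N^{-1}\sum_j\xi_{ij}x_j$, with $\|[\xi]\|_{\rm HS}^2=N^{-2}\sum\xi_{ij}^2$.
- The sampling error is $D=G-A$, and $\sigma_{ij}^2=\operatorname{Var}\theta_{ij}$.
- The eigenvalues of $Q$ are $\lambda_1\ge\dots\ge\lambda_N$, with orthonormal eigenvectors $\phi_k$. They depend on $N$. We put
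$$k_N=\#\{k:\lambda_k\ge N^{-2}\}.$$
- For a given controller, $\mathbb P_\theta$ is the law of the state on network $\theta$, and $\mathcal F_t=\sigma(x_s:s\le t)$.
- Positive constants $c,C$, including those in $\asymp$, do not depend on $N$ or the controller. Estimates are for all large $N$. We write $X=O_*(\gamma)$ if $\|X\|_p\le C_p\gamma$ for every finite $p$.

### 2.2 Riccati Equations and Regret

For $\mu\in[-1,1]$, let
$$-\partial_tf_t(\mu)=2(\mu+a)f_t(\mu)-b^2f_t(\mu)^2+1,\qquad f_T=0.$$
The Riccati solutions for $G$ and $A$ are $S_t=f_t(G)$ and $\bar S_t=f_t(A)$. The graphon controller is $u_t=-b\bar S_tx_t$.

The derivative $f_t'=\partial_\mu f_t$ solves a linear backward equation with source $2f_t$, so $f_t'>0$ for $t<T$. Define analytic functions $g_t,h_t$ by
$$f_t(\mu)=f_t(0)+\mu g_t(\mu),\qquad g_t(\mu)=g_t(0)+\mu h_t(\mu).$$
Then $g_t\ge\min f_t'$. Set
$$L_t=g_t(A),\qquad \Xi_t=S_t-\bar S_t-DL_t.$$

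Write any controller as $u_t=-b(\bar S_tx_t+\eta_t)$, and call $\eta$ its *correction*. For a controller of finite cost, Itô's formula for $\langle x_t,S_tx_t\rangle$ gives
$$\mathcal R(\pi)=\int_0^T\mathbb E|u_t+bS_tx_t|^2dt=b^2\int_0^T\mathbb E|DL_tx_t+\Xi_tx_t-\eta_t|^2dt.\tag{2}$$
The term $\Xi_tx_t$ will be small, so the task is to predict $DL_tx_t$.

The nominal state $z$, which is independent of $\theta$, solves
$$dz_t=(A+a-b^2\bar S_t)z_t\,dt+dw_t,\qquad z_0=x_0.$$

**Lemma 2.1.** *The following hold uniformly in $t$.*

*(a) $\|D\|\le1$, and $\mathbb P(\|D\|>K_0N^{-1/2})\le Ce^{-cN}$ for a constant $K_0$.*

*(b) For a deterministic vector $y$ and operator $B$,*
$$\mathbb E|BDy|^2\le\frac{\|B\|_{\rm HS}^2|y|^2}{2N^2},\qquad \mathbb E|Dy|^2=N^{-3}\sum_{i,j}\sigma_{ij}^2y_j^2.$$

*(c) If $\mathcal R(\pi)\le C_1/N$, then $\mathbb E\sup_t|x_t-z_t|^2\le C/N$. For each fixed $K$,*
$$\mathbb E\big[\big(|\Xi_tx_t|^2+|DL_t(x_t-z_t)|^2\big)1_{\{|x_t|\le K\}}\big]\le C_KN^{-2}.$$

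*(d) If $|\eta_t|\le K_1N^{-1/2}|x_t|$ for a constant $K_1$, then $\sup_t|x_t|=O_*(1)$, the Lipschitz constant of $t\mapsto x_t-z_t$ is $O_*(N^{-1/2})$, and*
$$\mathcal R(\pi)^{1/2}=|b|\Big(\int_0^T\mathbb E|DL_tx_t-\eta_t|^2dt\Big)^{1/2}+O(1/N).\tag{3}$$

*Proof:* See Appendix A.

### 2.3 The Graphon Controller

Put
$$v_N(t)=N\,\mathbb E|DL_tz_t|^2\le C,\qquad \kappa_N=b^2\int_0^Tv_N(t)\,dt.$$
Lemma 2.1(d) with $\eta=0$ shows that the graphon controller has regret $\kappa_N/N+O(N^{-3/2})$. In proving lower bounds we may therefore assume $\mathcal R(\pi)\le C_1/N$.

For unweighted networks the step kernel $\sigma_{ij}^2$ converges boundedly in measure to $\mathbf A(1-\mathbf A)$. Also $A\to\mathbf A$ in operator norm. By Gronwall's inequality, $L_tz_t\to g_t(\mathbf A)\mathbf z_t$ in mean square, where $\mathbf z$ is the optimal state of the limit system. Lemma 2.1(b) now gives $v_N\to v$ and $\kappa_N\to\kappa$, where
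$$v(t)=\iint\mathbf A(s,s')\big(1-\mathbf A(s,s')\big)\,\mathbb E\big[(g_t(\mathbf A)\mathbf z_t)(s')^2\big]ds\,ds',\qquad\kappa=b^2\int_0^Tv.\tag{4}$$
The function $v$ is continuous. If $0<\mathbf A<1$ almost everywhere and $\mathbf x_0\neq0$, then $v(0)>0$, because $g_0>0$.

## 3 Linear Quadratic Control on an Unknown Graph

The following picture explains the results. Each coordinate $\langle\phi_k,Dx_t\rangle$ of the unknown drift has size about $1/N$, and it is observed in noise of size $\sqrt{\lambda_k}$. Thus $k_N$ coordinates are hidden, and each costs about $N^{-2}$.

### 3.1 Rough Noise

**Theorem 3.1 (Optimality of Graphon Control).**

1. *If $N^2\lambda_N\to\infty$, then $NR_N=\kappa_N+o(1)$, for any edge laws.*
2. *If $\liminf N^2\lambda_N>0$, the network is unweighted and $v(0)>0$, then $R_N\asymp1/N$.*

*Proof:* See Appendix B.

### 3.2 A Lower Bound for Smoother Noise

We use either of two conditions.

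- **(W)** Each $\theta_{ij}$ has a density $\rho_{ij}$, absolutely continuous on $\mathbb R$, with Fisher information $\int(\rho_{ij}')^2/\rho_{ij}\le C$.
- **(U)** The network is unweighted. The functions $\mathbf A,\mathbf Q,\mathbf x_0$ are Lipschitz, and $p_0\le\mathbf A\le1-p_0$ for some $p_0>0$. The eigenvectors can be chosen with $|\phi_k|_\infty\le C$, and $\lambda_N\ge cN^{-\alpha}$ for some $\alpha\in[2,3)$.

**Theorem 3.2 (Hidden Modes).** *Under (W) or (U), $R_N\ge c\,k_N/N^2$.*

*Proof:* See Appendix C.

### 3.3 A Controller That Learns from the Noise

The upper bound requires the noise to excite the modes of the graphon.

- **(E)** $\mathbf A=\mathbf Q^{1/2}\mathbf H$ for a Hilbert–Schmidt operator $\mathbf H$.

Let $\Lambda(s)=s\log(e/s)$ for $0<s<1$, with $\Lambda(0)=0$ and $\Lambda(s)=1$ for $s\ge1$.

**Theorem 3.3 (Improved Control).** *Assume (E).*

1. *For any edge laws, an explicit controller satisfies*
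$$\mathcal R(\pi)\le\frac C{N^2}\Big(1+\sum_{k=1}^N\Lambda\big(N\sqrt{\lambda_k}\big)\Big).$$
2. *If $\lambda_k\le Ck^{-2}$, the network is unweighted and $\kappa>0$, then $\limsup NR_N<\kappa$.*

*Proof:* See Appendix D.

**Corollary 3.4.** *Suppose $\lambda_k\asymp k^{-\alpha}$ uniformly for $k\le N$, with $\alpha>2$. Under (E), $R_N=O(N^{-2+2/\alpha})$. If (W) or (U) also holds, then $R_N\asymp N^{-2+2/\alpha}$.*

*Proof:* Here $k_N\asymp N^{2/\alpha}$. The sum in Theorem 3.3 is at most
$$N^{2/\alpha}\int_0^\infty\Lambda(Cs^{-\alpha/2})\,ds,$$
and the integral is finite for $\alpha>2$. $\square$

## 4 Low Rank Noise

**Corollary 4.1.** *If $\mathbf Q$ has finite rank and (E) and (W) hold, then $R_N\asymp N^{-2}$.*

*Proof:* For large $N$ we have $k_N\ge1$. At most $\operatorname{rank}\mathbf Q$ terms of the sum in Theorem 3.3 are nonzero. $\square$

The next example shows that Theorem 3.2 cannot hold for unweighted graphs without some restriction on the noise.

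**Proposition 4.2.** *Let the network be unweighted and $Q=\varphi\otimes\varphi$, where $\varphi$ has two nonzero entries of different absolute values. Then $R_N=0$.*

*Proof:* Divide $[0,t_0]$ into $N+1$ equal intervals. Apply the input $0$ on the first and the standard basis vectors on the others.

Almost surely the states $x_s$, $s\le t_0$, span $\mathbb R^N$. Indeed, suppose $\langle y,x_s\rangle\equiv0$. Brownian paths have unbounded variation, so $\langle y,\varphi\rangle=0$. Hence $\langle y,(G+a)x_s\rangle+b\langle y,u_s\rangle=0$ almost everywhere. The first term is continuous, so the second has no jumps. This forces $y=0$.

Let $P$ project onto $\varphi^\perp$. Since $Pw=0$, the observations determine $PGx_s$ for $s\le t_0$, and hence $PG$. Two symmetric $0/1$ matrices with the same $PG$ differ by $(\gamma\varphi_i\varphi_j)$ for some $\gamma$. All $\gamma\varphi_i^2$ lie in $\{0,\pm1\}$, so $\gamma=0$.

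After $t_0$, use the optimal feedback of the first consistent $0/1$ matrix in a fixed ordering, or of the zero matrix if none is consistent. By (2), the regret tends to zero with $t_0$. $\square$

This applies, for every $N\ge2$, to the kernels of [3, Sec. 5.1], where $\mathbf A(s,s')=(s^2-1)(s'^2-1)$ and $\mathbf Q$ is a multiple of $\mathbf A$. For $\mathbf x_0\ne0$, the graphon controller has regret of order $1/N$ there, while the infimum is zero.

## 5 Examples

### 5.1 Erdős–Rényi Graphs

We prove Theorem 1.1. The operator $Q$ is circulant, so it has a real eigenbasis bounded by $\sqrt2$. Its eigenvalue at frequency $j$, $|j|\le N/2$, is
$$\sum_{l\equiv j\ (\mathrm{mod}\ N)}(1+|l|)^{-\alpha}\Big(\frac{\sin(\pi l/N)}{\pi l/N}\Big)^2.$$
The squared factors sum to one by Parseval's identity, and the one at $l=j$ is at least $4/\pi^2$. Therefore $\lambda_k\asymp k^{-\alpha}$ uniformly for $k\le N$.

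Since $\mathbf Q1=1$, condition (E) holds with $\mathbf H=\mathbf A$. Also $v(0)>0$. For $\alpha>2$ the kernel $\mathbf Q$ is Lipschitz, so (U) holds for $2<\alpha<3$. The claims now follow from Section 2.3, Theorems 3.1 and 3.3, and Corollary 3.4. $\square$

### 5.2 The Uniform Attachment Graphon

The kernel $1-\max(s,s')$ appears in [3] both as a graphon and as a covariance. Take it for both $\mathbf A$ and $\mathbf Q$, with an unweighted network and $\mathbf x_0\ne0$. Then (E) holds with $\mathbf H=\mathbf Q^{1/2}$.

The eigenvalues of $\mathbf Q$ are $((k-\frac12)\pi)^{-2}$, and they bound the $\lambda_k$ from above. The primitive of a step function $y$ has slope $y_i$ on cell $i$, so
$$\langle y,Qy\rangle=\int_0^1\Big(\int_0^sy\Big)^2ds\ge\frac{|y|^2}{12N^2}.$$
This example is therefore critical:
$$0<\liminf NR_N\le\limsup NR_N<\kappa.$$

## 6 Future Directions

We have not proved a matching lower bound for unweighted graphs when $\alpha\ge3$. At that point the estimate $N^{\alpha-3}$ for the signal-to-noise ratio of one edge stops tending to zero, and our proof no longer applies. Proposition 4.2 shows that discreteness can change the answer for sufficiently degenerate noise.

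The optimal constant at $\alpha=2$ is also open, as is the rate for smooth noise without (E). Finally, the improved controllers use exact continuous observations. Sampled or noisy measurements would need a separate analysis.

## Appendix A. Proof of Lemma 2.1

**(a)** We have $\|D\|\le\|D\|_{\rm HS}\le1$. A symmetric matrix with independent centered entries in $[-1,1]$ on and above the diagonal has norm at most $C(\sqrt N+s)$ with probability at least $1-4e^{-s^2}$ [17, Cor. 4.4.8]. Take $s=\sqrt N$.

**(b)** Since $\sigma_{ij}^2\le1/4$, independence gives $\mathbb E\langle y',Dy\rangle^2\le|y'|^2|y|^2/(2N^2)$. Sum over $y'=B^*\phi_k$. The second formula follows from independence within each row.

**The remainder $\Xi$.** By analytic dependence on parameters, $f_t$ extends to a complex neighbourhood of $[-1,1]$, boundedly and uniformly in $t$. For a contour around $[-1,1]$,
$$S_t-\bar S_t=\frac1{2\pi i}\oint f_t(\zeta)(\zeta-G)^{-1}D(\zeta-A)^{-1}d\zeta.$$
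Substitute
$$(\zeta-G)^{-1}=\zeta^{-1}+\zeta^{-1}(\zeta-A)^{-1}A+O(\|D\|).$$
The first term produces $DL_t$. Apply (b) to the second, using $\|A\|_{\rm HS}\le1$, and (a) to the third. For deterministic $y$ this gives
$$\|\Xi_t\|+\|S_t-\bar S_t\|\le C\|D\|,\qquad\mathbb E|\Xi_ty|^2\le C|y|^2N^{-2}.\tag{5}$$
By independence, $\|\Xi_tz_t\|_2\le C/N$.

**(c)** We have
$$\tfrac d{dt}(x-z)=(G+a-b^2S)(x-z)+\big(D-b^2(S-\bar S)\big)z+b(u+bSx).$$
Gronwall's inequality, (a), (2) and (5) give the first bound.

For the second, it suffices to bound $\mathbb E[\|D\|^2|x_t-z_t|^21_{\{|x_t|\le K\}}]$. On $\{\|D\|\le K_0N^{-1/2}\}$, use the first bound. On the complement, use $|x_t-z_t|\le K+|z_t|$ and (a).

**(d)** Since $|u_t|\le C|x_t|$, we have $\sup|x_t|\le C(1+\sup|w_t|)$. The Lipschitz bound follows from
$$\tfrac d{dt}(x-z)=(A+a-b^2\bar S)(x-z)+Dx-b^2\eta.$$
Then (a) and (5) give $\|\Xi_tx_t\|_2\le C/N$, and (3) follows from (2). $\square$

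## Appendix B. Proof of Theorem 3.1

Let $\mathcal R(\pi)\le C_1/N$, and let $I_t$ be the mutual information between $\theta$ and $(x_s)_{s\le t}$. It is at most the mean relative entropy, on $\mathcal F_t$, of $\mathbb P_\theta$ with respect to the law for the mean network $(p_{ij})$. Apply Girsanov's theorem up to the exit time of a ball and let the radius grow. This gives
$$I_t\le\frac12\int_0^t\mathbb E|Q^{-1/2}Dx_s|^2ds\le\frac{Ct}{N\lambda_N}.$$
Here we used $\mathbb E|Dx_s|^2\le2\mathbb E|Dz_s|^2+2\mathbb E|x_s-z_s|^2\le C/N$.

Let $\nu$ be a law for $\theta$ with relative entropy $\mathrm{KL}$ with respect to the prior. Let $m_{ij}$ be the mean of $\theta_{ij}-p_{ij}$ under $\nu$. The entropy inequality and Hoeffding's lemma give, with sums over $i\le j$,
$$4\sum m_{ij}^2\le\mathrm{KL}+\log\mathbb E\exp\Big(4\sum m_{ij}(\theta_{ij}-p_{ij})\Big)\le\mathrm{KL}+2\sum m_{ij}^2.$$
Apply this to the posterior law. For $\hat D_t=\mathbb E[D\mid\mathcal F_t]$ we obtain
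$$\mathbb E\|\hat D_t\|_{\rm HS}^2\le\frac{I_t}{N^2}\le\frac{Ct}{N^3\lambda_N}.$$

Fix $K\ge1$, and put $\chi=1_{\{|x_t|\le K\}}$ and $y=\chi L_tx_t$. Both $y$ and $\chi\eta_t$ are $\mathcal F_t$-measurable, so
$$\mathbb E|Dy-\chi\eta_t|^2\ge\mathbb E|Dy|^2-\mathbb E|\hat D_ty|^2\ge\mathbb E|Dy|^2-\frac{CK^2t}{N^3\lambda_N}.$$
Lemma 2.1 and $\mathbb P(|x_t|>K)\le C/K^2$ give
$$\|Dy-DL_tz_t\|_2\le C_K/N+C(NK)^{-1/2},\qquad \|\chi\Xi_tx_t\|_2\le C_K/N.$$
Consequently the integrand in (2) satisfies
$$\frac N{b^2}\,\mathbb E|u_t+bS_tx_t|^2\ge v_N(t)-\frac C{\sqrt K}-\frac{CK^2t}{N^2\lambda_N}-\frac{C_K}{\sqrt N}.$$

For part 1, integrate over $[0,T]$, let $N\to\infty$, and then let $K\to\infty$. For part 2, choose $K$ with $C/\sqrt K<v(0)/2$ and integrate over a sufficiently short fixed interval $[0,t_0]$. In both cases the graphon controller gives the upper bound. $\square$

## Appendix C. Proof of Theorem 3.2

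Let $\mathcal R(\pi)\le C_1/N$. Fix $k\le k_N$ and $t\in[T/3,2T/3]$. All estimates below are uniform in $k$ and $t$.

### C.1 Localization

Under (W), let $\tau$ be the first time that $|x_s|\ge K$.

Under (U), fix an integer $d\ge2$ with $(d+1)(3-\alpha)>2$. Divide the nodes into intervals $I$ of $m=2d$ consecutive nodes, leaving fewer than $m$ over. Put $o_I(x)=\max_{i,j\in I}|x_i-x_j|$. Let $\tau$ be the first time that
$$|x_s|\ge K,\qquad |x_s|_\infty\ge K\log N,\qquad\text{or}\qquad\sum_Io_I(x_s)^2\ge K.$$

In both cases, for a large constant $K$, the event $\mathcal G=\{\tau>t\}$ has probability at least $7/8$. Under (W) this follows from Lemma 2.1(c).

Under (U), write the drift of $z$ as $(a-b^2f_s(0))z+A(1-b^2L_s)z$. For every $y$,
$$|Ay|_\infty\le|y|,\qquad o_I(Ay)\le C|y|/N.\tag{6}$$
Each coordinate of $w$ has bounded variance rate. Since $\mathbf Q$ is Lipschitz, differences of coordinates within an interval have variance rate $O(1/N)$. Also $o_I(x_0)\le C/N$. Hence
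$$\mathbb E\sup_s|z_s|_\infty\le C\log N,\qquad \mathbb E\sup_so_I(z_s)^2\le C/N.$$
Lemma 2.1(c) gives $\mathbb E\sup_s\sum_i(x_s-z_s)_i^2\le C$. Markov's inequality now proves the claim.

Suppose that $\theta$ and $\theta+\xi$ are symmetric with entries in $[0,1]$, and that $[\xi]$ maps into the range of $Q$. By Girsanov's theorem and local uniqueness, on $\mathcal F_{t\wedge\tau}$,
$$\frac{d\mathbb P_{\theta+\xi}}{d\mathbb P_\theta}=e^{M(\xi)-q(\xi)/2},\tag{7}$$
where, with inverses taken on the range of $Q$,
$$M(\xi)=\int_0^{t\wedge\tau}\langle Q^{-1}[\xi]x_s,dw_s\rangle,\qquad q(\xi)=\int_0^{t\wedge\tau}|Q^{-1/2}[\xi]x_s|^2ds.$$

### C.2 Reduction to an Integration by Parts

Define the matrix $\Delta$ by $[\Delta]=\phi_k\otimes\phi_1+\phi_1\otimes\phi_k$. Then $\sum\Delta_{ij}^2\le4N^2$, and $q(\Delta)\le C/\lambda_k\le CN^2$.

Let $\Sigma(\theta)=S_t$ under (W), and $\Sigma(\theta)=\bar S_t+DL_t$ under (U). Put
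$$r=\langle\phi_k,u_t/b+\Sigma(\theta)x_t\rangle.$$
Let $r'$ and $r''$ be its derivatives in $\theta$ along $\Delta$, with the state path held fixed. The contour formula of Appendix A shows that both are bounded on $\mathcal G$.

We have $r'=\langle y,x_t\rangle$, where $y=(\partial_\Delta\Sigma)\phi_k$ depends only on $\theta$ and satisfies
$$|y|\le C,\qquad\langle y,\phi_1\rangle\ge c.$$
Under (U), this holds because $y$ is $L_t\phi_1$ or $2L_t\phi_1$. Under (W), in an eigenbasis of $G$, the derivative of $f_t(G)$ multiplies each entry of the perturbation by a divided difference of $f_t$ [18, Thm. V.3.3]. Therefore
$$\langle y,\phi_1\rangle=\tfrac12\langle[\Delta],\partial_\Delta S_t\rangle_{\rm HS}\ge\tfrac12(\min f_t')\|[\Delta]\|_{\rm HS}^2\ge c.$$

Let $\Phi$ be the transition operator of the nominal system. Given $\theta$, the variable $\langle y,z_t\rangle$ is Gaussian with variance at least
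$$\lambda_1\int_0^t\langle\phi_1,\Phi(t,s)^*y\rangle^2ds\ge c.$$
The last step uses $\|\Phi(t,s)-1\|\le C(t-s)$ and $\lambda_1\to\|\mathbf Q\|>0$. Together with Lemma 2.1(c), this gives $c_1>0$ with $\mathbb P(|r'|<c_1)\le1/4$.

Let $\delta=c_2/N$, with $c_2>0$ to be chosen, and set
$$F(\theta)=\mathbb E_\theta\big[\arctan(r/\delta)\,r'\,1_{\mathcal G}\big].$$
Then $|F|\le C$. Differentiating by means of (7), and using $\mathbb E_\theta M(\Delta)^2\le CN^2$, gives
$$\partial_\Delta F=\frac1\delta\,\mathbb E_\theta\Big[\frac{(r')^21_{\mathcal G}}{1+r^2/\delta^2}\Big]+O(N).$$
We show below that, for $N\ge N_0(c_2)$,
$$|\mathbb E\,\partial_\Delta F(\theta)|\le CN.\tag{8}$$
The constants in these bounds do not depend on $c_2$. It follows that
$$\mathbb P(|r|\le\delta,\ |r'|\ge c_1,\ \mathcal G)\le Cc_2.$$
Choose $c_2$ to make this at most $1/4$. Then $\mathbb P(|r|>\delta,\mathcal G)\ge3/8$, so $\mathbb E[r^21_{\mathcal G}]\ge cN^{-2}$.

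Sum over $k\le k_N$ and integrate over $t$. Under (W), (2) gives the theorem. Under (U), (2) and Lemma 2.1(c) give $\mathcal R(\pi)\ge(ck_N-C)/N^2$. In that case $\mathbf Q$ has infinite rank and $Q\to\mathbf Q$ in norm, so $k_N\to\infty$ and the theorem follows.

It remains to prove (8). Under (W), integration by parts gives
$$\mathbb E\,\partial_\Delta F=-\mathbb E\Big[F\sum_{i\le j}\Delta_{ij}\frac{\rho_{ij}'}{\rho_{ij}}(\theta_{ij})\Big].$$
The summands are independent and centered, with total variance $O(N^2)$. This proves (8) under (W).

### C.3 Integration by Parts on a Block of Edges

Call an $m\times m$ array *balanced* if all its row and column sums vanish. For a smooth function $F$ on $[0,1]^{m\times m}$, let $\Gamma(F)$ be the supremum of $|\partial_{\xi_1}\cdots\partial_{\xi_j}F|$ over the cube and over arrays $\xi_i$ with entries in $[-1,1]$ such that either

- $j=d+1$, or
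- $2\le j\le d$ and $\xi_1,\xi_2$ are balanced.

**Lemma C.1.** *Let $m=2d$, and let $\vartheta$ be an $m\times m$ array of independent Bernoulli variables with parameters in $[p_0,1-p_0]$. For each entry $e$ there is a centered variable $\psi_e(\vartheta)$, with $|\psi_e|\le C$, such that every smooth $F$ satisfies*
$$\big|\mathbb E\,\partial_eF(\vartheta)-\mathbb E[\psi_e(\vartheta)F(\vartheta)]\big|\le C\,\Gamma(F).$$
*The constant depends only on $d$ and $p_0$.*

*Proof:* Let $\mathcal P$ be the space of polynomials $P$ of degree at most $d$ such that $\partial_\xi\partial_{\xi'}P=0$ for all balanced $\xi,\xi'$. We first show that a member of $\mathcal P$ that vanishes on $\{0,1\}^{m\times m}$ is zero.

Suppose such a $P$ has degree $j\ge1$. Let $\mathcal T$ be its $j$th derivative, a constant symmetric multilinear form. On distinct matrix units, $\mathcal T$ equals a finite difference of $P$ over vertices of the cube, so it vanishes. It also vanishes whenever two arguments are balanced.

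Now take arbitrary matrix units $e_1,\dots,e_j$, with $e_l$ in position $(i_l,k_l)$. Since $m\ge2j$, we can choose distinct rows $i_l'$ and distinct columns $k_l'$ used by none of them. Writing positions for matrix units, put
$$\tilde e_l=(i_l,k_l')+(i_l',k_l)-(i_l',k_l').$$
Each $e_l-\tilde e_l$ is balanced. Multilinearity therefore gives
$$\mathcal T(e_1,\dots,e_j)=(1-j)\mathcal T(\tilde e_1,\dots,\tilde e_j)+\sum_l\mathcal T(\tilde e_1,\dots,e_l,\dots,\tilde e_j).$$
Every term on the right expands into values of $\mathcal T$ at distinct units. Thus $\mathcal T=0$, a contradiction.

It follows that $\mathbb E[P(\vartheta)P'(\vartheta)]$ is an inner product on $\mathcal P$. Each vertex has probability at least $p_0^{m^2}$, so the resulting norms are uniformly equivalent over the allowed parameters. Riesz representation gives a uniformly bounded $\psi_e$ with $\mathbb E[\psi_eP]=\mathbb E\,\partial_eP$ for all $P\in\mathcal P$. Taking $P=1$ shows that $\psi_e$ is centered.

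Finally, take the Taylor polynomial of $F$ of degree $d$ at $0$. Split its argument orthogonally into a balanced part and a remainder. Discard the terms with two or more balanced factors. The result lies in $\mathcal P$ and is within $C\Gamma(F)$ of $F$ in $C^1$ on the cube. The inequality follows. $\square$

### C.4 Proof of (8) under (U)

Put $\varepsilon=N^{\alpha-3}\ge1/N$. Constants may depend on $c_2$ until the last paragraph. Define
$$Z_I=\int_0^{t\wedge\tau}o_I(x_s)^2ds+o_I(x_{t\wedge\tau})^2+N^{-2}.$$
By the choice of $\tau$, we have $\sum_IZ_I\le C$ on every path.

A *block* is the set of edges $I\times I'$ between two distinct intervals, with each unordered pair counted once. Let $\xi$ be supported on a block, with entries in $[-1,1]$, and extend it symmetrically. Then
$$|[\xi]y|^2\le CN^{-3}|y|_\infty^2.$$
If $\xi$ is balanced, we may subtract a constant from $y$ on each of $I$ and $I'$, and so
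$$|[\xi]y|^2\le CN^{-3}\big(o_I(y)^2+o_{I'}(y)^2\big).$$

Under (U), $r$ is affine in $\theta$, and $r'$ depends only on the path. With $\ell(\xi)=\langle\phi_k,[\xi]L_tx_t\rangle$, formula (7) gives
$$F(\theta+\xi)=\mathbb E_\theta\Big[e^{M(\xi)-q(\xi)/2}\arctan\Big(\frac{r+\ell(\xi)}\delta\Big)r'1_{\mathcal G}\Big].\tag{9}$$
Set
$$H(\xi)=|M(\xi)|+q(\xi)^{1/2}+1_{\mathcal G}|\ell(\xi)|/\delta.$$
Use $\lambda_N\ge cN^{-\alpha}$, the identity $L_t=g_t(0)+Ah_t(A)$, the bounds (6), and the Burkholder–Davis–Gundy inequality. They give $q(\xi)\le C\varepsilon\log^2N\le1$ and, under any $\mathbb P_\theta$ and for $p\ge2$,
$$\|H(\xi)\|_p\le C_p\sqrt\varepsilon\log N.\tag{10}$$
For balanced $\xi$, since the $Z_I$ are bounded, they also give
$$\|H(\xi)\|_p\le C_p\sqrt\varepsilon\,\big(\mathbb E_\theta[Z_I+Z_{I'}]\big)^{1/p}.\tag{11}$$

All derivatives of $\arctan$ are bounded, $M$ and $\ell$ are linear, and $q$ is a nonnegative quadratic form. A derivative of (9) in block directions $\xi_1,\dots,\xi_j$ is therefore bounded in absolute value by
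$$C\,\mathbb E_\theta\Big[e^{M(\xi)-q(\xi)/2}\prod_{i=1}^jH(\xi_i)\Big].$$
The exponential has bounded moments of every order, because $q(\xi)\le1$.

Fix $\gamma\in(\alpha-2,1)$. Let $\Gamma_{II'}$ be the quantity $\Gamma$ for $F$ as a function of this block, with the other edges frozen. Apply Hölder's inequality. When there are two balanced directions, use (11) with $p=2/\gamma$ for them. Use (10) for all other directions. This yields
$$\Gamma_{II'}\le C\varepsilon\big(\mathbb E_\theta[Z_I+Z_{I'}]\big)^\gamma+C(\sqrt\varepsilon\log N)^{d+1}.$$
There are $O(N^2)$ blocks, and the sum of $Z_I+Z_{I'}$ over them is $O(N)$. By concavity and the choices of $\gamma$ and $d$,
$$\sum_{\text{blocks}}\mathbb E\,\Gamma_{II'}\le C\varepsilon N^{2-\gamma}+CN^2(\sqrt\varepsilon\log N)^{d+1}=o(N).$$

The eigenvector bound gives $|\Delta_{ij}|\le C$. Only $O(N)$ edges lie in no block. The single-edge version of (10) gives $|\partial_eF|=o(1)$ for each of them. Applying Lemma C.1 to each block, conditionally on the other edges, we obtain
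$$\mathbb E\,\partial_\Delta F=\mathbb E\Big[F\sum_{e\text{ in a block}}\Delta_e\psi_e\Big]+o(N).$$
Different blocks contribute independent centered terms to the sum, so its variance is at most $CN^2$. Neither this constant nor the bound on $|F|$ depends on $c_2$. This proves (8). $\square$

## Appendix D. Proof of Theorem 3.3

### D.1 The Estimator

The controller can compute
$$Y_t=x_t-x_0-\int_0^t\big((A+a)x_s+bu_s\big)ds=w_t+\int_0^tDx_s\,ds.$$
Fix $t>0$ and an integer $n\ge1$. For $\omega_j=2\pi j/t$ and a path $X$, put
$$\mathsf s_j(X)=\sqrt{2/t}\int_0^t\sin(\omega_js)\,dX_s,\qquad\mathsf c_j(X)=\sqrt{2/t}\int_0^t\cos(\omega_js)\,dX_s.$$
The vectors $\mathsf s_j(w),\mathsf c_j(w)$, $j\ge1$, are independent with law $\mathcal N(0,Q)$. Integration by parts gives
$$-\omega_j\mathsf c_j(Y)=D\,\mathsf s_j(x)-\omega_j\mathsf c_j(w),\tag{12}$$
$$\mathsf s_j(Y-w)=\omega_j^{-1}D\big(\mathsf c_j(x)-\sqrt{2/t}\,(x_t-x_0)\big).\tag{13}$$
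Equation (12) is a regression for $D$, in which $\mathsf s_j(Y)$ will serve as the instrument.

By (E) and the polar decomposition of $\Pi\mathbf Q^{1/2}$, we have $A=Q^{1/2}B$ with $\|B\|_{\rm HS}\le\|\mathbf H\|_{\rm HS}$. Hence $W=(Q+1/n)^{-1}A$ satisfies
$$\|Q^{1/2}W\|_{\rm HS}\le C,\qquad\|W\|_{\rm HS}\le C\sqrt n,\qquad\|QW-A\|_{\rm HS}\le C/\sqrt n.\tag{14}$$

We estimate $DL_tx_t=g_t(0)Dx_t+DAh_t(A)x_t$ by
$$\hat\eta_n=g_t(0)\frac nt(Y_t-Y_{t-t/n})-\frac1n\sum_{j=1}^n\omega_j\mathsf c_j(Y)\,\langle\mathsf s_j(Y),Wh_t(A)x_t\rangle.$$

**Lemma D.1.** *Suppose the controller satisfies the hypothesis of Lemma 2.1(d). Let $P$ project onto the span of some of the $\phi_k$, and put $\varrho=\sqrt{n\operatorname{tr}(PQ)}/t$. Then*
$$\hat\eta_n-DL_tx_t=D\beta+\nu,$$
*and there are $\beta^0,\nu^0$, depending only on $w$, such that uniformly in $n,t,P$,*
$$\beta^0=O_*(n^{-1/2}),\qquad\beta-\beta^0=O_*\big((nN)^{-1/2}\log 2n\big),$$
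$$P\nu^0=O_*(\varrho),\qquad P(\nu-\nu^0)=O_*(\varrho N^{-1/2}).$$

*Proof:* Define
$$U(X,X')=\frac1n\sum_{j\le n}\mathsf s_j(X)\otimes W^*\mathsf s_j(X'),\qquad V(X')=-\frac1n\sum_{j\le n}\omega_j\mathsf c_j(w)\otimes W^*\mathsf s_j(X').$$
Let a bar denote the time average over $[t-t/n,t]$. By (12), the decomposition holds with
$$\beta=g_t(0)(\bar x-x_t)+(U(x,Y)-A)h_t(A)x_t,$$
$$\nu=g_t(0)\tfrac nt(w_t-w_{t-t/n})+V(Y)h_t(A)x_t.$$
Define $\beta^0,\nu^0$ by replacing $(x,Y)$ with $(z,w)$. We estimate $U$ and $V$ in Hilbert–Schmidt norm, in three steps.

First, $W^*\mathsf s_j(w)=O_*(1)$ by (14), and $P\mathsf c_j(w)=O_*(\sqrt{\operatorname{tr}(PQ)})$. Both $U(w,w)-QW$ and $PV(w)$ are averages of independent centered terms. The Marcinkiewicz–Zygmund inequality in Hilbert space and (14) give
$$U(w,w)-A=O_*(n^{-1/2}),\qquad PV(w)=O_*(\varrho).$$

Second, Bessel's inequality gives $\sum_j|\mathsf s_j(X)|^2\le\int_0^t|\dot X|^2$ for absolutely continuous $X$. By Cauchy–Schwarz and Lemma 2.1(d),
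$$U(z-w,w)=O_*(n^{-1/2}),\qquad U(x-z,w)=O_*((nN)^{-1/2}).$$

Third, $\mathsf s_j(x)$, $\mathsf c_j(x)$ and $t^{-1/2}(x_t-x_0)$ are $O_*(1)$. Thus (13) gives $\mathsf s_j(Y-w)=O_*(N^{-1/2}/j)$. By the triangle inequality and (14),
$$U(x,Y-w)=O_*((nN)^{-1/2}\log2n),\qquad PV(Y-w)=O_*(\varrho N^{-1/2}).$$

For the remaining terms, $\bar z-z_t=O_*(n^{-1/2})$, and the same difference for $x-z$ is $O_*(N^{-1/2}/n)$. Also $\frac ntP(w_t-w_{t-t/n})=O_*(\varrho)$ and $x_t-z_t=O_*(N^{-1/2})$. Hölder's inequality now gives all four bounds. $\square$

Since $\beta^0$ is independent of $D$, Lemma 2.1(a) and (b) yield
$$\mathbb E|P(\hat\eta_n-DL_tx_t)|^2\le C\Big(\frac{\operatorname{rank}P}{nN^2}+\frac{n\operatorname{tr}(PQ)}{t^2}+\frac{\log^22n}{nN^2}\Big).\tag{15}$$

### D.2 The Controller

For $t\le1/N$, put $\tilde\eta_t=0$. For $t>1/N$, let $r_k=t/(N\sqrt{\lambda_k})\in(0,\infty]$. When $r_k\ge1$, let $n_k$ be the largest power of two not exceeding $\min(r_k,N)$. Put
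$$\tilde\eta_t=\sum_{k:\,r_k\ge1}\langle\phi_k,\hat\eta_{n_k}\rangle\phi_k.$$
The correction $\eta_t$ is the projection of $\tilde\eta_t$ onto the ball of radius $K_1N^{-1/2}|x_t|$, where $K_1=K_0\sup_{t,\mu}|g_t(\mu)|$.

Integration by parts shows that $\eta_t$ is locally Lipschitz in $(x,Y)$ for the supremum norm, uniformly in $t$ for fixed $N$. Also $|u_t|\le C|x_t|$. Hence the equation for $Y$ determines it causally from $x$, and the closed loop has a unique solution for every noise path. The rule is therefore a controller, and Lemma 2.1(d) applies.

On $\{\|D\|\le K_0N^{-1/2}\}$, the ball contains $DL_tx_t$, so projection does not increase the error. The complement contributes $O(e^{-cN})$ to the mean square error. By (3), it suffices to bound the error of $\tilde\eta$.

**Part 1.** Times $t\le1/N$ contribute $O(N^{-2})$. For $t>1/N$, the modes with $r_k<1$ contribute at most $C(1+\#\{k:r_k<1\})/N^2$, by Lemma 2.1(a), (b) and (d).

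Group the other modes by the value of $n_k$ and apply (15). The last term of (15) sums to $O(N^{-2})$ over powers of two. The first two terms give, for each mode,
$$\frac C{N^2}\Big(\frac1{n_k}+\frac{n_k}{r_k^2}\Big)\le\frac C{N^2}\Big(\frac3{r_k}+\frac2N\Big).$$
Consequently,
$$\mathbb E|\tilde\eta_t-DL_tx_t|^2\le\frac C{N^2}\Big(1+\sum_k\min\big(1,N\sqrt{\lambda_k}/t\big)\Big).$$
Since $\int_0^T\min(1,s/t)\,dt\le C\Lambda(s)$, part 1 follows.

**Part 2.** Choose $t_0>0$ with $4c_0:=\int_{t_0}^Tv>0$. For processes on $[t_0,T]$, use the inner product
$$(X,X')=N\int_{t_0}^T\mathbb E\langle X_t,X_t'\rangle\,dt.$$
Put $X_t=DL_tx_t$. In this norm, $X$ is bounded and differs from $DLz$ by $o(1)$.

Let $P$ project onto the modes $k>\gamma N$. By Lemma 2.1(b), a small fixed $\gamma>0$ gives $(X,PX)\ge3c_0-o(1)$. The hypothesis gives $\operatorname{tr}(PQ)\le C/(\gamma N)$. For fixed $n$, Lemma D.1 therefore shows that
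$$P\hat\eta_n=PX+PD\beta^0+P\nu^0+o(1).$$
The second term has norm at most $Cn^{-1/2}$. The third is bounded as $N\to\infty$. It is also orthogonal to $DLz$, because $D$ is centered and independent of $w$.

Hence, for a large fixed $n$ and some constant $C'$,
$$(X,P\hat\eta_n)\ge2c_0-o(1),\qquad(P\hat\eta_n,P\hat\eta_n)\le C'.$$
Now use $\tilde\eta=0$ before $t_0$ and $\tilde\eta=(c_0/C')P\hat\eta_n$ afterwards, with the same projection onto the ball. Then
$$(X-\tilde\eta,X-\tilde\eta)\le(X,X)-3c_0^2/C'+o(1).$$
By (3), $\limsup NR_N\le\kappa-3b^2c_0^2/C'<\kappa$. $\square$
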